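# How the path bound limits shifted POD: a sharp example

Claude

*Autonomous unpublished manuscript*

**Abstract.** The existence theorem of Black, Schulze and Unger for the shifted proper orthogonal decomposition (POD) bounds the modes, the coefficients and the $H^1$ norms of the paths by a constant $C$. We determine the cost of this bound for the one-dimensional periodic shift and a normalized wave packet of wave number $N$ that is compressed by a linear velocity field. For fixed relative accuracy and $1\le C\le N$, the optimal number of shifted modes is $\sqrt{N/C}$ up to factors $N^{o(1)}$, whereas POD needs order $N$. For every $s>1$ this yields an explicit solution of a transport equation whose error has order $s$ for POD, has order exactly $2s$ for every fixed $C\ge1$, and decays faster than any power without the bound. We also show that $r$ shifted modes achieve the error $O(r^{-1.004s})$ for every smooth periodic velocity field in one dimension and every initial value in $H^s$, $s\ge1$, if only the paths are required to stay bounded. The upper bounds are asymptotic and rely on cancellation between modes.

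## 1 Introduction

The proper orthogonal decomposition approximates a trajectory $z(t,x)$ by a linear combination of $r$ fixed spatial modes. For transport problems, linear approximation may converge slowly, see [14] and the survey [15]. The shifted POD [17, 3] lets each mode travel along a path, which leads to the problem

$$
\min\ \frac12\int_0^1\Big\|z(t,\cdot)-\sum_{i=1}^r\alpha_i(t)\,\varphi_i(\cdot-p_i(t))\Big\|_{L^2}^2\,\mathrm dt. \tag{1}
$$

Black, Schulze and Unger [4] optimize the coefficients, paths and modes together. They prove that a minimizer exists under the constraint

$$
\max\big\{\|\alpha_i\|_{L^2(0,1)},\ \|p_i\|_{H^1(0,1)},\ \|\varphi_i\|_{\mathscr Y}\big\}\le C,\qquad i=1,\dots,r, \tag{2}
$$

where $\mathscr Y$ is compactly embedded in $L^2$. They also show that limit points of a penalty method solve the constrained problem. Their computations omit the constraint. This raises the question of how small the constrained minimum can be, and how much is gained by increasing $C$.

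Several works address neighboring questions. For given paths, existence is proved in [3], and proximal algorithms are developed in [16]. The widths introduced in [18] measure approximation by transported subspaces, where the transformations need not be shifts. The entropy bounds in [19] concern reduced models for whole classes of parametric transport equations. Upper and lower bounds for approximating function classes by translates of a single function are given in [8]. We are not aware of a result that determines how the optimal value of (1)–(2) depends on $r$ and $C$ for data that have no finite decomposition.

We obtain the following results for the periodic shift in one dimension.

1. For a compressed wave packet of wave number $N$ and $1\le C\le N$, a fixed relative accuracy requires at least $c\sqrt{N/(C\log N)}$ modes and is achieved with $N^{o(1)}\sqrt{N/C}$ modes (Corollary 8). The bound on the paths is what matters: the sizes of the modes and coefficients enter the lower bound only through a logarithm (Theorem 2).
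2. Every smoothly modulated wave train of wave number $N$ and amplitude $O(1/N)$ is approximated to any algebraic accuracy by $N^{1/2+o(1)}$ modes with $C=1$ (Theorem 7). The exponent $1/2$ is optimal for this class.
3. For an explicit solution with POD error of order $r^{-s}$, $s>1$, the optimal error with $C=r^\gamma$, $\gamma\ge0$, is $r^{-(2+\gamma)s+o(1)}$ (Theorem 9).
4. With bounded paths, but no bound on the modes and coefficients, the error is $O(r^{-1.004s})$ for all smooth velocity fields and all initial values in $H^s$, $s\ge1$ (Theorem 10). For POD, the order $s$ cannot be improved on this class.

The upper bounds store many frequencies in one mode and extract the one that is needed by combining a few shifts of that mode. This principle comes from matching vector codes [13, 10]. Their basic combinatorial objects use one character per element and, for large moduli, have size at most about the square root of the ambient group [11]. We use several characters per element and obtain them by iterating Behrend's sphere construction [2] over a sequence of scales.

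**Notation.** The imaginary unit is $\mathrm i$, the Euclidean norm is $|\cdot|$, and $|\xi|_{\mathbb Z}$ is the distance from $\xi$ to the nearest integer. Integer and fractional parts $\lfloor\cdot\rfloor$ and $\{\cdot\}$ are taken componentwise. The number $N\ge2$ is an integer. The letters $K$ and $c$ denote positive constants that may change from line to line and do not depend on $N$, $r$ or $C$. A quantity is *negligible* if it is $O(N^{-A})$ for every $A>0$.

## 2 Preliminaries and problem formulation

Let $\mathscr X=L^2(-\pi,\pi)$ and $\mathscr Y=H^1_{\mathrm{per}}(-\pi,\pi)$. With $\hat f(k)=\frac1{2\pi}\int_{-\pi}^{\pi}f(x)e^{-\mathrm ikx}\,\mathrm dx$, we use the norms

$$
\|f\|_{\mathscr X}^2=\sum_k|\hat f(k)|^2,\qquad \|f\|_{\mathscr Y}^2=\sum_k(1+k^2)|\hat f(k)|^2 .
$$

The norm of $L^2(0,1;\mathscr X)$ is written $\|\cdot\|$, and the support of $\hat f$ is called the spectrum of $f$. The periodic shift $\mathcal T(p)f=f(\cdot-p)$ multiplies $\hat f(k)$ by $e^{-\mathrm ikp}$.

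A *decomposition* with $r$ terms and its *size* are

$$
y=\sum_{i=1}^r\alpha_i\mathcal T(p_i)\varphi_i,\qquad S=\sum_{i=1}^r\|\alpha_i\|_{L^2}\|\varphi_i\|_{\mathscr Y},
$$

where $\alpha_i\in L^2(0,1)$, $p_i\in H^1(0,1)$ and $\varphi_i\in\mathscr Y$. Paths are always real, while coefficients and modes may be complex in intermediate steps. A decomposition is *$C$-admissible* if it is real and satisfies (2).

Let $E_r(z,C)$ be the infimum of $\|z-y\|$ over all $C$-admissible decompositions with at most $r$ terms. Thus $\frac12E_r(z,C)^2$ is the minimum studied in [4], and $C=\infty$ is the unconstrained problem. The POD error $E_r^{\mathrm{POD}}(z)$ is the unconstrained infimum with all paths equal to zero.

**Lemma 1.** *Let a complex decomposition have $r$ terms, size $S$ and $\|p_i\|_{H^1}\le C<\infty$. Then its real part has a $C$-admissible decomposition with at most $2r+S/C^2$ terms.*

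*Proof.* We have
$$
\operatorname{Re}(\alpha\mathcal T(p)\varphi)=\operatorname{Re}\alpha\,\mathcal T(p)\operatorname{Re}\varphi-\operatorname{Im}\alpha\,\mathcal T(p)\operatorname{Im}\varphi .
$$
This doubles the number of terms and, by the Cauchy–Schwarz inequality, does not increase the size. Split a real term with $\|\alpha\|_{L^2}\|\varphi\|_{\mathscr Y}=\sigma>0$ into $\lceil\sigma/C^2\rceil$ equal terms. In each of them, moving a scalar factor between coefficient and mode makes both norms at most $C$. ∎

Our main example solves the transport equation

$$
\partial_tz+v(t,x)\,\partial_xz=0,\qquad z(0,\cdot)=u,\qquad 0\le t\le1, \tag{3}
$$

with periodic boundary conditions. Fix a real function $0\ne\chi\in C_c^\infty(-\pi,\pi)$ and put

$$
w_N(t,x)=N^{-1}\chi((1+t)x)\,e^{\mathrm iN(1+t)x},\qquad z_N=\operatorname{Re}w_N,\qquad |x|<\pi .
$$

Then $z_N$ solves (3) for any smooth periodic $v$ that equals $-x/(1+t)$ on a symmetric interval containing the support of $\chi$. The factor $N^{-1}$ keeps $z_N$ bounded in $C([0,1];\mathscr Y)$, and $c\le N\|z_N\|\le K$.

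The Fourier transform of $\chi$ on $\mathbb R$ decays rapidly. Hence, for every $q$,

$$
|\hat w_N(t,k)|\le \frac{K_q\,N^{-1}}{(1+|k-N(1+t)|)^{q}},\qquad
|\hat z_N(t,k)|\le \frac{K_q\,N^{-1}}{\big(1+\big||k|-N(1+t)\big|\big)^{q}}. \tag{4}
$$

We write $\Pi_N$ for the orthogonal projection onto the frequencies $\frac34N\le|k|\le\frac94N$.

## 3 Main results

We begin with the lower bound. Its proof uses the fact that an oscillatory kernel has low approximate rank on suitably small blocks, which is familiar from butterfly algorithms [5].

**Theorem 2.** *There is a constant $K$, depending only on $\chi$, such that the following holds for every decomposition $y$ with $r\ge1$ terms and size $S$.*

*(a) If $C\ge1$ and $\|p_i'\|_{L^1(0,1)}\le C$ for all $i$, then*

$$
\|\Pi_N(z_N-y)\|^2\ge\Big(1-Kr\sqrt{C\Lambda/N}\Big)\|z_N\|^2,\qquad \Lambda:=\log\big(N^2(1+S)\big).
$$

*(b) If all paths coincide, then $\|\Pi_N(z_N-y)\|^2\ge(1-Kr/N)\|z_N\|^2$, whatever the common path is.*

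*Proof.* Put $Z(t,k)=N\hat z_N(t,k)$. By (4),

$$
\sup_t\sum_k|Z(t,k)|\le K,\qquad \sup_k\int_0^1|Z(t,k)|\,\mathrm dt\le K/N .
$$

By the Schur test, every kernel $Z'$ with $|Z'|\le|Z|$ defines an operator from $\ell^2(\mathbb Z)$ to $L^2(0,1)$ with squared norm at most $K/N$. The Schmidt–Eckart–Young theorem therefore gives, in the Hilbert–Schmidt norm,

$$
\|Z'-W\|_{\mathrm{HS}}^2\ge\|Z'\|_{\mathrm{HS}}^2-\frac KN\operatorname{rank}W. \tag{5}
$$

For (b), let $p$ be the common path. Apply (5) to $e^{\mathrm ikp(t)}Z$ and $Ne^{\mathrm ikp(t)}\hat y$, restricted to the frequencies retained by $\Pi_N$. The second kernel has rank at most $r$, and the omitted part of $Z$ is negligible by (4). This proves (b).

For (a), we may assume $\Lambda<N$, since the claim is otherwise trivial. Divide $[0,1]$ into $M=\lceil\sqrt{CN/\Lambda}\,\rceil\ge2$ equal intervals $I_\nu$ with midpoints $t_\nu$. Put $k_\nu=N(1+t_\nu)$ and consider the $2M$ disjoint blocks

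$$
I_\nu\times\{k\in\mathbb Z: |k\mp k_\nu|\le N/M\}.
$$

All their frequencies are retained by $\Pi_N$. Outside the blocks we have $\big||k|-N(1+t)\big|\ge N/(2M)$, so the squared Hilbert–Schmidt norm of $Z$ there is at most $KM/N$.

On a block, write $k=\pm k_\nu+\kappa$ and factor

$$
e^{-\mathrm ikp_i(t)}=e^{\mp\mathrm ik_\nu p_i(t)}\,e^{-\mathrm i\kappa p_i(t_\nu)}\,e^{-\mathrm i\kappa(p_i(t)-p_i(t_\nu))}.
$$

The last exponent has modulus at most $\omega_{i\nu}=(N/M)\|p_i'\|_{L^1(I_\nu)}$. Replace the last factor by the first $q=\lceil e^2\omega_{i\nu}+\Lambda\rceil$ terms of its Taylor series. The result has rank at most $q$, and the pointwise error is at most $\omega_{i\nu}^q/q!\le(e\omega_{i\nu}/q)^q\le e^{-\Lambda}$.

On the union of the blocks, this changes $N\hat y$ by at most $Ne^{-\Lambda}S\le1/N$ in the Hilbert–Schmidt norm. The ranks of the resulting blocks add up to at most $K(rCN/M+rM\Lambda)$. Let $\mathcal E=N\|\Pi_N(z_N-y)\|$. Summing (5) over the blocks gives

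$$
\Big(\mathcal E+\frac1N\Big)^2\ge N^2\|z_N\|^2-K\Big(\frac MN+\frac{rC}M+\frac{rM\Lambda}N\Big)\ge N^2\|z_N\|^2-Kr\sqrt{\frac{C\Lambda}N}.
$$

If $\mathcal E\ge N\|z_N\|$, there is nothing to prove. Otherwise the left side is at most $\mathcal E^2+K/N$, and (a) follows from $N\|z_N\|\ge c$. ∎

**Remark 3.** By (b), a single reference frame needs order $N$ modes, just as POD does. The Schur test also gives
$$
|\langle z_N,\alpha\mathcal T(p)\varphi\rangle|\le KN^{-1/2}\|z_N\|\,\|\alpha\|_{L^2}\|\varphi\|_{\mathscr X}
$$
for every path. If $r$ terms achieve relative error $\frac12$, their squared norms therefore add up to at least $c(N/r)\|z_N\|^2$. Any construction with $r=o(N)$ has to use cancellation.

The next lemma provides this cancellation. It colors the integers so that each is separated from all others of its color by a few characters.

**Lemma 4.** *Let $n=2^D\ge2$ be the smallest power of two with $2^{n^2}>2N$, and put $\rho=(6n^2)^{-2}2^{-n}$. There are a coloring of $\{-N,\dots,N\}$ with $n^{O(n)}$ colors and numbers $\theta_l(a)\in[0,1)$, $0\le l<D$, such that*

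$$
\max_{0\le l<D}|\theta_l(a)(a-a')|_{\mathbb Z}>\rho
$$

*whenever $a\ne a'$ have the same color.*

*Proof.* Put $x(a)=(\{2^{-jn}a\})_{j=1}^n\in[0,1)^n$. If $a\ne a'$, there is a least $j\in\{1,\dots,n\}$ for which $2^{jn}$ does not divide $a-a'$. Then $2^{-jn}(a-a')$ is a non-integer multiple of $2^{-n}$, so

$$
|x(a)-x(a')|_\infty\ge2^{-n}. \tag{6}
$$

Define the scales $h_l=6n^2\,2^{2^l}$ for $0\le l\le D$. They satisfy $h_{l+1}=h_l^2/(6n^2)$ and $\rho\le h_l^{-2}$ for $l<D$, as well as $h_D>2^n$. Write

$$
h_lx(a)=m_l(a)+u_l(a),\qquad m_l(a)\in\mathbb Z^n,\quad u_l(a)\in[0,1)^n .
$$

The color of $a$ consists of

- the vector $m_0(a)$,
- the vectors $m_l(a)\bmod 2$ for $1\le l<D$,
- the integers $\lfloor h_l^2|u_l(a)|^2\rfloor$ for $0\le l<D$.

There are at most $(12n^2)^n\,2^{n(D-1)}(n/\rho)^D=n^{O(n)}$ colors. Set

$$
\xi_l(a)=\Big\lfloor\frac{h_lu_l(a)}{2n}\Big\rfloor\in\mathbb Z^n,\qquad \theta_l(a)=\Big\{\sum_{j=1}^n2^{-jn}\,\xi_l(a)_j\Big\}.
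$$

Then $\theta_l(a)(a-a')\equiv\langle\xi_l(a),x(a)-x(a')\rangle$ modulo $1$.

Suppose that $a$ and $a'$ have the same color and that $|\theta_l(a)(a-a')|_{\mathbb Z}\le\rho$ for all $l$. We show by induction that $|x(a)-x(a')|_\infty<1/h_l$ for $0\le l\le D$. The case $l=D$ and (6) then give $a=a'$.

The case $l=0$ follows from $m_0(a)=m_0(a')$. Assume the claim for some $l<D$. The entries of $m_l(a)$ and $m_l(a')$ differ by at most one and have the same parity, so they are equal. With $h=h_l$, $u=u_l(a)$, $u'=u_l(a')$ and $\xi=\xi_l(a)$, we obtain

$$
w:=u-u'=h\,(x(a)-x(a')).
$$

The entries of $\xi/h$ lie in $[0,\frac1{2n}]$, so $|\langle\xi,w\rangle|/h\le\frac12$. This number therefore equals $|\theta_l(a)(a-a')|_{\mathbb Z}$ and is at most $h^{-2}$. Since $|u-2n\xi/h|\le2n^{3/2}/h$, it follows that

$$
|\langle u,w\rangle|\le2nh^{-2}+2n^{3/2}|w|/h .
$$

Equality of colors gives $\big||u|^2-|u'|^2\big|\le h^{-2}$. The identity $|w|^2=|u'|^2-|u|^2+2\langle u,w\rangle$ now yields

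$$
(h|w|)^2\le5n+4n^{3/2}\,h|w| .
$$

Hence $h|w|\le5n^{3/2}<6n^2$, and $|x(a)-x(a')|=|w|/h<1/h_{l+1}$. ∎

**Lemma 5.** *There are an integer $Q=N^{o(1)}$, a negligible number $\eta$, both depending only on $N$, and a coloring of $\{-N,\dots,N\}$ with at most $Q$ colors that have the following property. For every $a$ there is an exponential sum*

$$
P_a(\xi)=\sum_{l=1}^Q\beta_{a,l}\,e^{-\mathrm i\xi\tau_{a,l}},\qquad|\beta_{a,l}|\le1,\quad\tau_{a,l}\in[-Q,Q],
$$

*such that $|P_a(a'+\zeta)-\delta_{aa'}|\le\eta$ whenever $a'$ has the color of $a$ and $|\zeta|\le1/Q$.*

*Proof.* Use the coloring of Lemma 4 and put $d=\rho^{-3}$. Let $G(\xi)$ be the multiple of $\cos^{2d}(\pi\xi)$ with integral one over a period. We have $\int_0^1\cos^{2d}(\pi\xi)\,\mathrm d\xi=4^{-d}\binom{2d}d\ge\frac1{2d+1}$ and $\sin^2(\pi\xi)\ge4|\xi|_{\mathbb Z}^2$. Therefore

$$
G(\xi)\le\eta_0:=(2d+1)e^{-1/(4\rho)}\qquad\text{for }|\xi|_{\mathbb Z}\ge\rho/4 .
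$$

The function $F(\xi)=\int_{\xi-\rho/2}^{\xi+\rho/2}G$ is a $1$-periodic trigonometric polynomial of degree at most $d$ with values in $[0,1]$. In particular, its Fourier coefficients have modulus at most one. It is at least $1-\eta_0$ for $|\xi|_{\mathbb Z}\le\rho/4$ and at most $\eta_0$ for $|\xi|_{\mathbb Z}\ge3\rho/4$. Define

$$
P_a(\xi)=\prod_{l=0}^{D-1}F\big(\theta_l(a)(\xi-a)\big).
$$

Let $|\zeta|\le\rho/4$. At $\xi=a+\zeta$, every factor is at least $1-\eta_0$. At $\xi=a'+\zeta$, with $a'\ne a$ of the same color, some factor is at most $\eta_0$ by Lemma 4. The required estimate thus holds with $\eta=D\eta_0$. This number is negligible because $1/\rho>2^n$ and $N<2^{n^2}$.

The product expands into at most $(2d+1)^D$ exponentials with frequencies of modulus at most $2\pi dD$. Let $Q$ be the least integer that exceeds these two numbers, the number of colors and $4/\rho$. Then $Q=n^{O(n)}$. Since $n=O(\sqrt{\log N})$, we have $Q=N^{o(1)}$. ∎

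We keep the notation $Q$ and $\eta$ from now on. The next result shows that $N^{o(1)}$ shifted modes can switch between many functions that occupy different frequency bands.

**Proposition 6.** *Let $B>0$ and let $f_a$, $|a|\le N$, be trigonometric polynomials such that $f_a$ has spectrum in $[aB,(a+2)B)$. Put $F=(\sum_a\|f_a\|_{\mathscr Y}^2)^{1/2}$. Let $\gamma\in L^2(0,1)$, and let $a(t)\in\{-N,\dots,N\}$ be constant on each of $M$ equal subintervals of $[0,1]$. Then there is a complex decomposition $y$ with at most $4Q^3$ terms such that*

$$
\|\gamma f_{a(\cdot)}-y\|\le2Q\eta\,\|\gamma\|_{L^2}F,\qquad S\le4Q^3\|\gamma\|_{L^2}F,\qquad\|p_i\|_{H^1}\le\frac{3QM}B .
$$

*Proof.* For $0\le j<2Q$, let $f_{a,j}$ be the part of $f_a$ with $k/B-j/Q\in[a,a+1/Q)$. For each color $\mathsf c$, let $\varphi_{\mathsf c,j}$ be the sum of $f_{a,j}$ over all $a$ of that color. The summands have disjoint spectra, so $\|\varphi_{\mathsf c,j}\|_{\mathscr Y}\le F$.

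The operator

$$
\sum_{l=1}^Q\beta_{a,l}\,e^{\mathrm i\tau_{a,l}j/Q}\,\mathcal T(\tau_{a,l}/B)
$$

multiplies the $k$th Fourier coefficient by $P_a(k/B-j/Q)$. If $a$ has color $\mathsf c$, Lemma 5 shows that it maps $\varphi_{\mathsf c,j}$ to $f_{a,j}$, up to an error of at most $\eta F$ in $\mathscr X$. Summing over $j$ recovers $f_a$ up to $2Q\eta F$.

For each triple $(\mathsf c,j,l)$ we use two terms with mode $\varphi_{\mathsf c,j}$. One serves the even-numbered subintervals and the other the odd-numbered ones. On the subintervals it serves, a term has the constant path $\tau_{a(t),l}/B$. Its coefficient there is $\gamma(t)\beta_{a(t),l}e^{\mathrm i\tau_{a(t),l}j/Q}$ if $a(t)$ has color $\mathsf c$, and zero otherwise. On the remaining subintervals the coefficient is zero and the path is interpolated linearly, or kept constant at the ends of $[0,1]$.

These paths satisfy $|p|\le Q/B$ and $|p'|\le2QM/B$. There are at most $2\cdot Q\cdot2Q\cdot Q$ terms, and each coefficient is bounded pointwise by $|\gamma|$. ∎

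We now show that the lower bound is attained.

**Theorem 7.** *Let $\varepsilon,A>0$.*

*(a) If $N\ge N_0(\chi,\varepsilon,A)$, $1\le C\le N$ and $r\ge N^\varepsilon\sqrt{N/C}$, then $E_r(z_N,C)\le N^{-A}$.*

*(b) Let $U,\psi\in C^\infty([0,1]\times\mathbb R)$ be real, with $U$ and $e^{\mathrm i\psi}$ both $2\pi$-periodic in $x$. If $N\ge N_0(U,\psi,\varepsilon,A)$ and $r\ge N^{1/2+\varepsilon}$, then*
$$
E_r\big(N^{-1}U\cos(N\psi),\,1\big)\le N^{-A}.
$$

*Proof.* We treat both parts together. In (a), put $w=w_N$ and $\ell=1$. In (b), put $w=N^{-1}Ue^{\mathrm iN\psi}$, $\ell=\lceil\sqrt N\,\rceil$ and $C=1$. It suffices to obtain a negligible error with $N^{2\varepsilon}\sqrt{N/C}$ terms for every $\varepsilon<\frac14$.

*Step 1: wave packet expansion.* This step is standard, see [6, 7]. Choose a real $\vartheta\in C_c^\infty(-1,1)$ with $\sum_m\vartheta(\cdot-m)^2=1$. For $m\in\mathbb Z$ and $1\le j\le2\ell$, put $x_j=\pi j/\ell$ and

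$$
g_{m,j}(x)=(2\ell)^{-1/2}\sum_k\vartheta(k/\ell-m)\,e^{\mathrm ik(x-x_j)},\qquad c_{m,j}(t)=\langle w(t),g_{m,j}\rangle_{\mathscr X}.
$$

The spectrum of $g_{m,j}$ lies in $((m-1)\ell,(m+1)\ell)$, and $\|g_{m,j}\|_{\mathscr X}\le1$. Orthogonality of the characters modulo $2\ell$ gives

$$
w=\sum_{m,j}c_{m,j}g_{m,j},\qquad\sum_{m,j}\|c_{m,j}\|_{L^2}^2=\|w\|^2\le KN^{-2}. \tag{7}
$$

Put $\mu_j(t)=N(1+t)$ in (a) and $\mu_j(t)=N\partial_x\psi(t,x_j)/\ell$ in (b). In both cases $|\mu_j|+|\mu_j'|\le K_0N/\ell$ for some constant $K_0$. We claim that, for every $q$,

$$
|c_{m,j}(t)|\le K_q(1+|m-\mu_j(t)|)^{-q}. \tag{8}
$$

In (a), this follows from (4), because $g_{m,j}=\pm2^{-1/2}e^{\mathrm imx}$. In (b), write $\vartheta(\xi)=\int G(\zeta)e^{\mathrm i\xi\zeta}\,\mathrm d\zeta$ with a Schwartz function $G$. Then

$$
c_{m,j}(t)=\frac1{N\sqrt{2\ell}}\int_{\mathbb R}G(\zeta)\,U(t,x_j+\zeta/\ell)\,e^{\mathrm i\phi(\zeta)}\,e^{-\mathrm i(m-\mu_j(t))\zeta}\,\mathrm d\zeta,
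$$

where $\phi(\zeta)=N\psi(t,x_j+\zeta/\ell)-\mu_j(t)\zeta$. Since $N\le\ell^2$, we have $|\phi'(\zeta)|\le K|\zeta|$, and each higher derivative of $\phi$ is uniformly bounded. Integration by parts gives (8).

*Step 2: truncation.* Put $R=\lceil N^\varepsilon\sqrt{N/C}\,\rceil$ in (a) and $R=\lceil N^\varepsilon\rceil$ in (b). Set $L=4R+1$ and $B=L\ell$. For large $N$,

$$
N^\varepsilon\sqrt{N/C}\le B\le20N^\varepsilon\sqrt{N/C}\le N .
$$

Divide $[0,1]$ into $M=\lceil K_0N/(R\ell)\rceil\le KN/B$ equal intervals. Each $\mu_j$ varies by at most $R$ on each of them. On the interval with left endpoint $t_\nu$, retain in (7) only the $L$ indices $m$ with $|m-\lfloor\mu_j(t_\nu)\rfloor|\le2R$. All discarded indices satisfy $|m-\mu_j(t)|\ge R\ge N^\varepsilon$, so their total contribution is negligible by (8).

*Step 3: switching.* Fix $j$ and $\sigma\in\{1,\dots,L\}$. At each time, exactly one retained index has the form $a(t)L+\sigma$. The function $a(t)$ is constant on each of the $M$ intervals, and $|a(t)|\le KN/B\le N$ for large $N$.

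Apply Proposition 6 with $\gamma(t)=c_{a(t)L+\sigma,j}(t)$. Take $f_a=g_{aL+\sigma,j}$ for the values $a$ that occur, and $f_a=0$ otherwise. The spectrum of $f_a$ lies in $[aB,(a+2)B)$. There are $O(N/B)$ nonzero $f_a$, all with frequencies $O(N)$, so $F\le KN\sqrt{N/B}$.

Add the resulting decompositions over the $2B$ pairs $(j,\sigma)$. The sum has at most $8Q^3B$ terms, and for large $N$ its paths satisfy

$$
\|p_i\|_{H^1}\le KQN/B^2\le KQN^{-2\varepsilon}C\le C .
$$

By (7) and the Cauchy–Schwarz inequality, the norms $\|\gamma\|_{L^2}$ add up to at most $K\sqrt B/N$. Hence the size is at most $KQ^3\sqrt N$, and the additional error is at most $KQ\eta\sqrt N$, which is negligible. By Lemma 1, the real part has a $C$-admissible decomposition with at most

$$
KQ^3\big(B+\sqrt N/C^2\big)\le N^{2\varepsilon}\sqrt{N/C}
$$

terms when $N$ is large. ∎

**Corollary 8.** *Fix $0<\delta<1$, and let $r_\delta(N,C)$ be the least $r$ with $E_r(z_N,C)\le\delta\|z_N\|$. As $N\to\infty$, uniformly for $1\le C\le N$,*

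$$
c\,\sqrt{\frac N{C\log N}}\ \le\ r_\delta(N,C)\ \le\ N^{o(1)}\sqrt{\frac NC},
$$

*where $c>0$ depends on $\chi$ and $\delta$. The corresponding number of POD modes is of order $N$.*

*Proof.* A $C$-admissible decomposition with $r\le N$ terms has $\|p_i'\|_{L^1}\le C$ and $S\le rC^2\le N^3$. Thus Theorem 2(a) applies with $\Lambda\le6\log N$ and gives the lower bound. The upper bound follows from Theorem 7(a). For POD, use Theorem 2(b) and, in the other direction, truncate the Fourier series at $|k|\le3N$. ∎

After cutting off the phase $(1+t)x$ outside the support of the packet, $z_N$ has the form considered in Theorem 7(b). The exponent $1/2$ there is therefore optimal.

## 4 Convergence rates for transport equations

So far the data have depended on $N$. We now fix a solution of (3) and let $r$ grow.

### 4.1 A compressed Weierstrass profile

Let $s>1$, let $v$ be the velocity field from Section 2, and choose the initial value

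$$
u(x)=\chi(x)\sum_{j=1}^\infty4^{-js}\cos(4^jx).
$$

The solution of (3) is $z=\sum_NN^{1-s}z_N$, where $N$ runs through $4,4^2,\dots$ The series converges in $C([0,1];\mathscr Y)$.

**Theorem 9.** *For this solution, $c\,r^{-s}\le E_r^{\mathrm{POD}}(z)\le Kr^{-s}$. For all fixed $C_0\ge1$ and $\gamma\ge0$,*

$$
E_r(z,C_0r^\gamma)=r^{-(2+\gamma)s+o(1)}\qquad(r\to\infty).
$$

*In particular, $E_r(z,C_0)=r^{-2s+o(1)}$, whereas $E_r(z,\infty)=O(r^{-A})$ for every $A>0$.*

*Proof.* Put $C=C_0r^\gamma$ and fix $0<\varepsilon<1$. If $N'\ne N$ are powers of four, the intervals $[N',2N']$ and $[\frac34N,\frac94N]$ have distance at least $N/4$. By (4), $\Pi_N(z-N^{1-s}z_N)$ is negligible. Consequently, for every $y$,

$$
\|z-y\|\ge N^{1-s}\|\Pi_N(z_N-N^{s-1}y)\|-O(N^{-s-1}). \tag{9}
$$

Let $y$ be $C$-admissible with $r$ terms, and let $N$ be the least power of four above $r^{2+\gamma+\varepsilon}$. The size of $N^{s-1}y$ is at most $N^{s-1}rC^2$, so $\Lambda=O(\log r)$ and $r\sqrt{C\Lambda/N}\to0$. Theorem 2(a) and (9) give $\|z-y\|\ge c\,r^{-(2+\gamma+\varepsilon)s}$ for large $r$. For POD, take the least power of four above a sufficiently large multiple of $r$ and use Theorem 2(b). This gives the lower bound $c\,r^{-s}$.

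For the upper bounds, split the series into three parts.

- The sum over $N\le r/16$ has frequencies $|k|\le r/5$, up to an error smaller than any power of $r$. Write its Fourier truncation as the real part of a decomposition with zero paths and modes $e^{\mathrm ikx}$, $0\le k\le r/5$. The size is $O(\sqrt r)$ by the Cauchy–Schwarz inequality. Lemma 1 gives a $1$-admissible decomposition with at most $r/2$ terms for large $r$.
- For $r/16<N\le r^{2+\gamma-\varepsilon}$, apply Theorem 7(a) with the bound $\min\{C,N\}$ and the exponent $\varepsilon/(8+4\gamma)$. Each of these $O(\log r)$ packets needs $O(r^{1-\varepsilon/4})$ terms for an error below any prescribed power of $r$. Together they need at most $r/2$ terms for large $r$. Multiplication by $N^{1-s}\le1$ preserves admissibility.
- The remaining packets have total norm $O(r^{-(2+\gamma-\varepsilon)s})$ and are discarded.

Letting $\varepsilon\to0$ proves the formula for $E_r(z,C_0r^\gamma)$. Keeping only the first part gives $E_r^{\mathrm{POD}}(z)\le Kr^{-s}$. The last assertion holds because $\gamma$ is arbitrary. ∎

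For this solution, the constrained minimizers of [4] thus have order exactly $2s$ for every fixed $C\ge1$. The same is true of the limit points of the penalty method in [4], since they are such minimizers.

### 4.2 General velocity fields and initial values

The data above are sparse in a wave packet expansion. A smaller gain persists without any sparsity.

**Theorem 10.** *Let $v\in C^\infty([0,1]\times\mathbb R)$ be real and $2\pi$-periodic in $x$, and let $s\ge1$. There is $K=K(v,s)$ such that, for every real $u\in H^s_{\mathrm{per}}(-\pi,\pi)$ and every $r\ge1$, the solution of (3) satisfies*

$$
E_r(z,\infty)\le Kr^{-1.004\,s}\,\|u\|_{H^s}.
$$

*This error is achieved with $\|p_i\|_{H^1}\le\pi+1+2\|v\|_\infty$ for all $i$.*

*Proof.* Normalize $\|u\|_{H^s}=1$. Let $\Phi(t,\cdot)$ be the flow of $v$, so that $z(t,\Phi(t,\zeta))=u(\zeta)$. Composition with these smooth diffeomorphisms and their inverses is uniformly bounded on $H^s$, so $\|z(t)\|_{H^s}\le K$.

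We claim that, for large $N$, the part of $z$ with frequencies $N/2<k\le N$ is within $O(N^{-2s})$ of a complex decomposition with at most $N^{0.9958}$ terms and with paths as stated.

The claim implies the theorem. For large $r$, let $N_0$ be the largest power of two not exceeding $r/8$. Represent the frequencies $|k|\le N_0$ by at most $r/2$ stationary real modes. Apply the claim to all powers of two in $(N_0,2r^{1.004}]$ and take twice the real parts. Since $1.004\cdot0.9958<1$, this uses $o(r)$ further terms, with total error $O(r^{-2s})$. The omitted frequencies exceed $r^{1.004}$ and contribute $O(r^{-1.004s})$. Small values of $r$ are covered by enlarging $K$.

To prove the claim, put $\varepsilon=10^{-4}$, $\Delta=N^{-1/2+\varepsilon}$ and $\ell=\lceil N^{1/2+2\varepsilon}\rceil$. Divide $[-\pi,\pi)$ into $\ell$ equal intervals with left endpoints $\zeta_j$. Set $q_j(t)=\Phi(t,\zeta_j)$ and $X_j(t,\zeta)=\Phi(t,\zeta_j+\zeta)-q_j(t)$. A change of variables gives

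$$
\hat z(t,k)=\sum_{j=1}^{\ell}e^{-\mathrm ikq_j(t)}I_j(t,k),\qquad
I_j(t,k)=\frac1{2\pi}\int_0^{2\pi/\ell}u(\zeta_j+\zeta)\,e^{-\mathrm ikX_j}\,\partial_\zeta X_j\,\mathrm d\zeta . \tag{10}
$$

Fix $j$. Divide $[0,1]$ into $M=\lceil1/\Delta\rceil$ equal intervals. On the interval with left endpoint $t_\nu$, put

$$
a(t)=\big\lfloor\Delta^{-1}\log\partial_\zeta X_j(t_\nu,0)\big\rfloor,\qquad b(k)=\lfloor\Delta^{-1}\log k\rfloor .
$$

The function $\log\partial_\zeta X_j(\cdot,0)$ is bounded and Lipschitz, uniformly in $j$. Hence each of $a$ and $b$ takes values in a set of $n$ consecutive integers, where $n=O(1/\Delta)$ is a power of two. Moreover, for $0\le\zeta\le2\pi/\ell$,

$$
\Theta:=kX_j(t,\zeta)-e^{a(t)\Delta}e^{b(k)\Delta}\zeta=O\big(N\Delta/\ell+N/\ell^2\big)=O(N^{-\varepsilon}).
$$

In the product $e^{-\mathrm i\Theta}\partial_\zeta X_j$, replace $X_j$ and $\partial_\zeta X_j$ by Taylor polynomials in $\zeta$, and the exponential by a Taylor polynomial in its argument. Degrees depending only on $s$ suffice for a pointwise error $O(N^{-2s-1})$. The result is a sum of $O(1)$ products $\gamma(t)\omega(k)\zeta^d$, with $\gamma$ and $\omega$ bounded by a fixed power of $N$. The total error in (10), measured in $\|\cdot\|$, is $O(N^{-2s})$.

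After this replacement, $I_j$ is a sum of $O(1)$ expressions

$$
\gamma(t)\,\omega(k)\,H\big(a(t)+b(k)\big),\qquad H(m)=\frac1{2\pi}\int_0^{2\pi/\ell}u(\zeta_j+\zeta)\,\zeta^d\exp(-\mathrm ie^{m\Delta}\zeta)\,\mathrm d\zeta,
$$

with $|H|\le K$. Such an expression is the $k$th Fourier coefficient of

$$
\gamma(t)\sum_bH(a(t)+b)\,f^{(b)},\qquad f^{(b)}(x)=\sum_{\substack{N/2<k\le N\\ b(k)=b}}\omega(k)e^{\mathrm ikx}.
$$

Split the Hankel matrix $(H(a+b))$ by Lemma 11 in the appendix. Its low-rank part contributes at most $4n^{0.9911}$ stationary modes. Its sparse part contributes at most $n^{0.9911}$ functions $\tilde\gamma(t)f^{(\tilde b(t))}$, where $\tilde b$ is constant on each of the $M$ intervals and $\tilde\gamma$ is bounded by a fixed power of $N$.

The spectrum of $f^{(b)}$ lies in $[k_b,k_{b+1})$ with $k_b=e^{b\Delta}$. For nonzero $f^{(b)}$ we have $N/3\le k_b\le N$. With $B=2N\Delta$, this implies

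$$
k_{b+1}-k_b\le B\le k_{b+6}-k_b .
$$

Within each residue class of $b$ modulo $6$, the labels $\lfloor k_b/B\rfloor\in\{0,\dots,N\}$ are therefore distinct, and the relabeled functions satisfy the hypothesis of Proposition 6. Applying it to the six classes approximates $\tilde\gamma f^{(\tilde b(\cdot))}$ with at most $24Q^3$ terms and negligible error. For large $N$, the paths have norm at most $3QM/B\le KQN^{-2\varepsilon}\le1$.

Finally, add $q_j$ to all paths that belong to $I_j$, and note that $\|q_j\|_{H^1}\le\pi+2\|v\|_\infty$. The total number of terms is $O(\ell n^{0.9911}Q^3)\le N^{0.9957+o(1)}$, which proves the claim. ∎

For POD, no order above $s$ holds for all such $v$ and $u$. Indeed, the initial value of Section 4.1 with any parameter $s'>s$ belongs to $H^s$, and its POD error has order $s'$.

## 5 Summary

The bound that ensures the existence of shifted POD minimizers in [4] can also determine their order of convergence. For a compressed wave packet of wave number $N$, fixed relative accuracy and $1\le C\le N$, the optimal number of modes satisfies $r^2C=N^{1+o(1)}$. For a superposition of such packets, every fixed $C\ge1$ gives exactly twice the POD order, while the unconstrained infimum decays faster than any power. If only the paths are bounded, shifted modes improve on the order $s$ for all smooth periodic transport equations in one dimension with $H^s$ initial values.

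The constructions are asymptotic. The factor $Q$ is too large for practical mesh sizes, and we make no claim that a gradient method finds these decompositions. Three questions remain open: the true size of the factor $N^{o(1)}$ in Corollary 8, whether the dependence on $S$ can be removed from Theorem 2(a), and the optimal constant in place of $1.004$.

## References

1. J. Alman, R. Williams. Probabilistic rank and matrix rigidity. Proc. STOC 2017.
2. F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. Proc. Natl. Acad. Sci. USA 32 (1946).
3. F. Black, P. Schulze, B. Unger. Projection-based model reduction with dynamically transformed modes. arXiv:1912.11138.
4. F. Black, P. Schulze, B. Unger. Decomposition of flow data via gradient-based transport optimization. arXiv:2107.03481.
5. E. Candès, L. Demanet, L. Ying. A fast butterfly algorithm for the computation of Fourier integral operators. Multiscale Model. Simul. 7 (2009).
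6. A. Córdoba, C. Fefferman. Wave packets and Fourier integral operators. Comm. Partial Differential Equations 3 (1978).
7. I. Daubechies, A. Grossmann, Y. Meyer. Painless nonorthogonal expansions. J. Math. Phys. 27 (1986).
8. D. Dũng, V. N. Huy. Approximation by linear combinations of translates of a single function. arXiv:2012.08086.
9. Z. Dvir, B. Edelman. Matrix rigidity and the Croot–Lev–Pach lemma. Theory Comput. 15 (2019).
10. Z. Dvir, P. Gopalan, S. Yekhanin. Matching vector codes. SIAM J. Comput. 40 (2011).
11. Z. Dvir, G. Hu. Matching-vector families and LDCs over large modulo. arXiv:1304.4819.
12. Z. Dvir, A. Liu. Fourier and circulant matrices are not rigid. arXiv:1902.07334.
13. K. Efremenko. 3-query locally decodable codes of subexponential length. SIAM J. Comput. 41 (2012).
14. C. Greif, K. Urban. Decay of the Kolmogorov $N$-width for wave problems. Appl. Math. Lett. 96 (2019).
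15. J. S. Hesthaven, B. Peherstorfer, B. Unger. Nonlinear model reduction for transport-dominated problems. arXiv:2602.01397.
16. P. Krah, A. Marmin, B. Zorawski, J. Reiss, K. Schneider. A robust shifted proper orthogonal decomposition: proximal methods for decomposing flows with multiple transports. arXiv:2403.04313.
17. J. Reiss, P. Schulze, J. Sesterhenn, V. Mehrmann. The shifted proper orthogonal decomposition: a mode decomposition for multiple transport phenomena. SIAM J. Sci. Comput. 40 (2018).
18. D. Rim, B. Peherstorfer, K. T. Mandli. Manifold approximations via transported subspaces: model reduction for transport-dominated problems. arXiv:1912.13024.
19. D. Rim, G. Welper. Performance bounds for reduced order models with application to parametric transport. arXiv:2310.14391.

## Appendix A. Splitting of Hankel matrices

Dvir and Liu [12] show that changing $n^\varepsilon$ entries per row lowers the rank of a Hankel matrix to $n/\exp(\varepsilon^{c_1}(\log n)^{c_2})$. Theorem 10 needs a power saving in the rank and control of the entries, but tolerates many more changes, so we include a proof of the variant used. Discarding monomials of low degree and points of atypical weight follows the approach of [1, 9]. The last step is that of [12, Lemma 2.21].

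**Lemma 11.** *Let $n=2^\nu$, $\nu\ge1$. Every Hankel matrix $(H(a+b))_{a,b=0}^{n-1}$ is a sum $H_1+H_2$ such that $\operatorname{rank}H_1\le4n^{0.9911}$ and $H_2$ has at most $n^{0.9911}$ nonzero entries per row, each of modulus at most $n^5\max|H|$.*

*Proof.* Identify $a$ and $b$ with their binary digit vectors $x,x'\in\{0,1\}^\nu$. The entry $H(a+b)$ depends only on $x+x'\in\{0,1,2\}^\nu$. For $\xi,\xi'\in\{0,1\}$ and any function $g$,

$$
g(\xi+\xi')=g(1)+(g(0)-g(1))(1-\xi)(1-\xi')+(g(2)-g(1))\,\xi\xi' .
$$

Applying this in every coordinate writes the matrix as $\sum_F\lambda_F\mathbf 1_F\mathbf 1_F^\top$. Here $F$ runs through the $3^\nu$ faces of the cube, $\mathbf 1_F$ is the indicator vector of $F$, and $|\lambda_F|\le2^\nu\max|H|$.

Let $V=\sum_{i\le4\nu/9}\binom\nu i$. The binary entropy of $4/9$ is less than $0.9911$, so $V\le n^{0.9911}$. Let $\mathcal V$ be the span of the multilinear monomials of degree at most $4\nu/9$ and of the indicators of points with at least $5\nu/9$ ones. Then $\dim\mathcal V\le2V$.

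We claim that $\mathbf 1_F=v_F+w_F$, where $v_F\in\mathcal V$, $|w_F|\le2^\nu$, and the support of $w_F$ has Hamming diameter at most $4\nu/9$. Let $J$ be the set of coordinates fixed by $F$. If $|J|\ge5\nu/9$, take $w_F=\mathbf 1_F$.

Otherwise, expand $\mathbf 1_F$ into monomials in the coordinates from $J$. The coefficients lie in $\{0,\pm1\}$. Let $w_F$ be the sum of the terms of degree greater than $4\nu/9$, set to zero at all points with at least $5\nu/9$ ones. Then $\mathbf 1_F-w_F\in\mathcal V$. Each point in the support of $w_F$ has more than $4\nu/9$ ones in $J$ and fewer than $5\nu/9$ ones in total. Since $|J|<5\nu/9$, two such points share more than $3\nu/9$ ones, and their distance is less than $4\nu/9$. This proves the claim.

Now put

$$
H_1=\sum_F\lambda_F\big(v_F\mathbf 1_F^\top+w_Fv_F^\top\big),\qquad H_2=\sum_F\lambda_Fw_Fw_F^\top .
$$

The matrix $H_1$ is the sum of a matrix with columns in $\mathcal V$ and a matrix with rows in $\mathcal V$, so its rank is at most $4V$. The matrix $H_2$ vanishes at all pairs of distance greater than $4\nu/9$, so it has at most $V$ nonzero entries per row. These entries are bounded by $3^\nu2^\nu4^\nu\max|H|\le n^5\max|H|$. ∎
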